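# A Short Consistency Proof for the Kernel Conditional Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence rates obtained by Arbel and Gretton for score matching in the kernel conditional exponential family. Its only probabilistic estimate is the variance of one average of independent vectors, and it yields the parameter and Kullback–Leibler rates in expectation, with explicit constants, at every sample size. An example shows that the moment exponent used in the original proof cannot be lowered.

## 1 Introduction

A conditional density records features of the dependence between two variables, such as multimodality, that a regression function misses. The kernel conditional exponential family (KCEF) of Arbel and Gretton (2018) models such a density through a natural parameter in a vector-valued reproducing kernel Hilbert space (RKHS). The parameter is fitted by regularized score matching (Hyvärinen, 2005). Their main theorem gives rates of convergence in RKHS norm and in Kullback–Leibler (KL) divergence. Our aim is a simpler proof of that theorem.

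The argument rests on one observation. The regularized empirical loss is $\lambda$-strongly convex, so the distance from any point to the estimator is at most $1/\lambda$ times the norm of the gradient at that point. At the regularized population solution, this gradient is an average of $n$ independent centered vectors. The estimation error is therefore of order $1/(\lambda\sqrt n)$, and the empirical covariance operator never has to be compared with its mean.

Several analyses of kernel score matching are available. The proof of Arbel and Gretton adapts that of Sriperumbudur et al. (2017) for unconditional densities. It splits the estimation error into three terms and is supported by ten auxiliary lemmas. In the unconditional setting, Sutherland et al. (2018) obtain finite-sample bounds for a Nyström estimator using concentration of random operators. Zhou et al. (2020) treat general spectral regularizers, and Yuan et al. (2026) treat score estimators with random kernel centers. These later works enlarge the class of estimators, whereas we shorten the analysis of the original one.

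The devices we use are known in other settings. Smale and Zhou (2007) control the RKHS error of kernel ridge regression by a single vector-valued average, and theirs is the closest earlier argument; see also Steinwart and Christmann (2008, Chapter 5) for general convex losses. Integration by parts along coordinate lines is Hyvärinen's method, extended to general domains by Yu et al. (2020). The bound on the regularization error is classical (Engl et al., 1996), and our KL estimate is a standard proof of the lemma of Hoeffding (1963). We prove each of these steps in full.

Section 2 recalls the model and the loss. Our first contribution is the proof of the rates, which are stated in a stronger, non-asymptotic form in Section 3 and proved in Appendices B and C. Our second contribution concerns a hypothesis. Arbel and Gretton list their moment assumption with an unspecified exponent $\epsilon\ge1$, but their proof of the rates takes $\epsilon=2$. We also take $\epsilon=2$, and we show in Appendix D that the theorem is false for every $\epsilon\in[1,2)$.

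## 2 Kernel Exponential Families

### 2.1 The conditional family

Let $\mathcal X\subseteq\mathbb R^p$ and $\mathcal Y\subseteq\mathbb R^d$ be open, and let $\mathcal H_{\mathcal Y}$ be an RKHS on $\mathcal Y$ with kernel $k$. Let $\mathcal H$ be a vector-valued RKHS of maps $T:x\mapsto T_x\in\mathcal H_{\mathcal Y}$ (Micchelli and Pontil, 2005). Its feature operators $\Gamma_x:\mathcal H_{\mathcal Y}\to\mathcal H$ satisfy
$$T(x,y):=T_x(y)=\langle T,\Gamma_xk(y,\cdot)\rangle .$$
Given a base probability density $q_0$ on $\mathcal Y$, the KCEF consists of the densities
$$p_T(y|x)=\frac{q_0(y)e^{T(x,y)}}{Z(T_x)},\qquad Z(T_x)=\int_{\mathcal Y}q_0(y)e^{T(x,y)}\,dy ,$$
where $T$ ranges over the set $\mathcal T\subseteq\mathcal H$ on which $Z(T_x)<\infty$ for all $x$.

### 2.2 Unnormalized density estimation

We observe independent copies $(X_a,Y_a)_{a=1}^n$ of a pair $(X,Y)$ with law $\pi(dx)\,p_0(y|x)\,dy$. Write $\partial_i=\partial/\partial y_i$ and define
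$$\phi_i(x,y)=\Gamma_x\partial_ik(y,\cdot),\qquad C_{x,y}T=\sum_{i=1}^d\langle T,\phi_i(x,y)\rangle\,\phi_i(x,y),$$
$$\xi_{x,y}=\sum_{i=1}^d\Gamma_x\big[\partial_i^2k(y,\cdot)+\partial_i\log q_0(y)\,\partial_ik(y,\cdot)\big].$$
Let $\hat C$ and $\hat\xi$ be the averages of $C_{X_a,Y_a}$ and $\xi_{X_a,Y_a}$ over the sample. For $\lambda>0$, the score matching estimator $T_{n,\lambda}$ is the minimizer over $\mathcal H$ of
$$\hat J_\lambda(T)=\tfrac12\langle T,\hat CT\rangle+\langle T,\hat\xi\rangle+\tfrac\lambda2\|T\|^2 .$$
The smoothness of the true parameter is measured through the operator $CT:=\mathbb E[C_{X,Y}T]$.

## 3 Empirical KCEF and consistency

We begin with the closed form of the estimator, which is Theorem 1 of Arbel and Gretton (2018).

**Theorem 1.** *For every $\lambda>0$, the loss $\hat J_\lambda$ has the unique minimizer*
$$T_{n,\lambda}=-\frac{\hat\xi}{\lambda}+\sum_{b=1}^n\sum_{i=1}^d\beta_{(b,i)}\,\phi_i(X_b,Y_b),\qquad (G+n\lambda I)\beta=\frac h\lambda,$$
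*where $G_{(a,i),(b,j)}=\langle\phi_i(X_a,Y_a),\phi_j(X_b,Y_b)\rangle$ and $h_{(b,i)}=\langle\hat\xi,\phi_i(X_b,Y_b)\rangle$. It satisfies*
$$(\hat C+\lambda I)\,T_{n,\lambda}=-\hat\xi. \tag{1}$$

Now suppose that $p_0=p_{T_0}$. The noise in the problem is summarized by the constant
$$\sigma^2=\mathbb E\Big[\Big(\|T_0\|\sum_{i=1}^d\|\phi_i(X,Y)\|^2+\|\xi_{X,Y}\|\Big)^2\Big].$$

**Theorem 2.** *Suppose the assumptions of Appendix A.3 hold with $\epsilon=2$, so that $\sigma<\infty$. Let $T_0\in\mathcal R(C^\gamma)$ for some $\gamma>0$. Put $r=\min(\gamma,1)$ and write $T_0=C^rv$ with $v\in\mathcal H$. Then, for all $n\ge1$ and $\lambda>0$,*
$$\big(\mathbb E\|T_{n,\lambda}-T_0\|^2\big)^{1/2}\le\frac{\sigma}{\lambda\sqrt n}+\|v\|\lambda^r. \tag{2}$$
*In particular, for $\alpha=\max\big(\frac1{2(\gamma+1)},\frac14\big)$ and $\lambda=n^{-\alpha}$,*
$$\mathbb E\|T_{n,\lambda}-T_0\|^2\le(\sigma+\|v\|)^2\,n^{-1+2\alpha}. \tag{3}$$
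*If moreover $K:=\sup_yk(y,y)<\infty$, then with $\kappa=\sup_x\|\Gamma_x\|$ and the same $\lambda$,*
$$\mathbb E\,KL(p_0\|p_{T_{n,\lambda}})\le\tfrac12\kappa^2K(\sigma+\|v\|)^2\,n^{-1+2\alpha}. \tag{4}$$

By Markov's inequality, (3) and (4) give
$$\|T_{n,\lambda}-T_0\|=\mathcal O_{p_0}(n^{-\frac12+\alpha}),\qquad KL(p_0\|p_{T_{n,\lambda}})=\mathcal O_{p_0}(n^{-1+2\alpha}),$$
which is Theorem 2 of Arbel and Gretton (2018).

Like the original proof, ours passes through $T_\lambda=(C+\lambda I)^{-1}CT_0$ and the vector $\hat CT_\lambda+\hat\xi+\lambda T_\lambda$. The original proof expands this vector around $T_0$. We keep it whole, because it is already a centered average, and the inequality $\|T_\lambda\|\le\|T_0\|$ bounds its variance uniformly in $\lambda$. The table compares the two proofs step by step.

| Step | Original proof | Present proof |
|---|---|---|
| The operator $C$ | Bochner integrals of operators; trace and Hilbert–Schmidt norms | $C$ is bounded and positive |
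| Score identity | Green's identity; two lemmas on surface integrals | Fundamental theorem of calculus on lines |
| Estimator | Generalized representer theorem | Substitution |
| Estimation error | Three terms; a lemma on deviations of empirical operators | One variance |
| KL divergence | A cited bound with an exponential factor | A quadratic bound from Taylor's formula |

# Appendices

## A Preliminaries

### A.1 Notation

Norms and inner products are those of the space in which their arguments lie, and operators carry the operator norm. The range of an operator $B$ is $\mathcal R(B)$. For conditional densities, $KL(p\|q)=\int KL\big(p(\cdot|x)\,\|\,q(\cdot|x)\big)\,\pi(dx)$.

We keep the conventions implicit in the original paper: $\mathcal H$ is separable, its elements are measurable functions of $(x,y)$, and $q_0$ is differentiable. At a zero of $q_0$ its gradient vanishes, and we set $\partial_i\log q_0=0$ there.

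### A.2 Feature map derivatives and standard facts

Besides basic integration theory, we use three textbook facts.

1. If $k$ is twice continuously differentiable in the sense of (C) below, then every $f\in\mathcal H_{\mathcal Y}$ is of class $C^2$, and $\partial_i^mf(y)=\langle f,\partial_i^mk(y,\cdot)\rangle$ for $m\le2$ (Steinwart and Christmann, 2008, Lemma 4.34 and Corollary 4.36). This fact is already needed to define the estimator. For $S\in\mathcal H$ and $m=0,1,2$, it gives
$$\partial_i^mS(x,y)=\langle S,\Gamma_x\partial_i^mk(y,\cdot)\rangle,\qquad|\partial_i^mS(x,y)|\le\kappa\|S\|\,\|\partial_i^mk(y,\cdot)\|. \tag{5}$$
2. If $B$ is a bounded, positive, self-adjoint operator and $f$ is continuous on $[0,\infty)$, then $\|f(B)\|\le\sup_{t\ge0}|f(t)|$.
3. If $u$ is differentiable on $[a,b]$ and $u'$ is integrable, then $\int_a^bu'=u(b)-u(a)$ (Rudin, 1987, Theorem 7.21).

### A.3 Assumptions

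The labels match those of Arbel and Gretton (2018).

- **(A)** $p_0=p_{T_0}$ for some $T_0\in\mathcal T$.
- **(B)** $\mathcal Y$ is a non-empty open subset of $\mathbb R^d$.
- **(C)** The derivatives $\partial_y^\nu\partial_{y'}^\nu k(y,y')$ exist and are continuous on $\mathcal Y\times\mathcal Y$ for all multi-indices with $|\nu|\le2$.
- **(D)** For each $x$ and $i$, $\ \|\partial_ik(y,\cdot)\|\,p_0(y|x)=o(\|y\|^{1-d})$ as $y$ tends to a point of $\partial\mathcal Y$.
- **(E)** $\kappa=\sup_x\|\Gamma_x\|<\infty$.
- **(F)** For each $i$, the following random variables have finite moments of order $\epsilon\ge1$:
$$\|\partial_ik(Y,\cdot)\|^2,\qquad\|\partial_i^2k(Y,\cdot)\|,\qquad\|\partial_ik(Y,\cdot)\|\,|\partial_i\log q_0(Y)|.$$

The original (B) and (C) also require a piecewise smooth boundary and a continuous extension of the kernel derivatives to it. We need neither.

Note that
$$\|C_{x,y}T\|\le\|T\|\sum_i\|\phi_i(x,y)\|^2,\qquad \langle S,CT\rangle=\mathbb E\sum_i\partial_iS(X,Y)\,\partial_iT(X,Y). \tag{6}$$
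Hence, under (E) and (F), the operator $C$ is bounded, positive and self-adjoint. The same assumptions make $\|\xi_{X,Y}\|$ integrable, and give $\sigma<\infty$ when $\epsilon=2$.

## B Theorems

### B.1 Score matching

**Theorem 3 (Score identity).** *Under (A)–(F), every $T\in\mathcal H$ satisfies*
$$\mathbb E[C_{X,Y}T+\xi_{X,Y}]=C(T-T_0).$$

*Proof.* By linearity it suffices to treat $T=T_0$. Fix $S\in\mathcal H$ and put $u_i(x,y)=p_0(y|x)\,\partial_iS(x,y)$. By (A) and the product rule,
$$\partial_iu_i=p_0\,\big[\partial_i^2S+\partial_iS\,(\partial_iT_0+\partial_i\log q_0)\big].$$
By (5) and (F), both $u_i$ and $\partial_iu_i$ are integrable with respect to $\pi(dx)\,dy$, and
$$\mathbb E\langle S,C_{X,Y}T_0+\xi_{X,Y}\rangle=\sum_i\iint\partial_iu_i\,dy\,\pi(dx).$$

Fix $i$. By Fubini's theorem, for $\pi$-almost every $x$ and almost every line $L$ parallel to the $i$-th axis, $u_i$ and $\partial_iu_i$ are integrable on $L\cap\mathcal Y$. If $d\ge2$, we also discard the line through the origin, so that $\|y\|^{1-d}$ is bounded on $L$.

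The set $L\cap\mathcal Y$ is a countable disjoint union of open intervals. On each of them $u_i$ has limits at both ends, and their difference is the integral of $\partial_iu_i$. A finite end lies in $\partial\mathcal Y$, so the limit there is zero by (5) and (D). At an infinite end the limit is zero because $u_i$ is integrable. Thus $\iint\partial_iu_i\,dy\,\pi(dx)=0$. Since $S$ was arbitrary, the claim follows. ∎

### B.2 Estimator of $T_0$

*Proof of Theorem 1.* Define $A:\mathcal H\to\mathbb R^{nd}$ by $(AT)_{(b,i)}=\langle T,\phi_i(X_b,Y_b)\rangle$. Then $\hat C=A^*A/n$, $G=AA^*$ and $h=A\hat\xi$. In particular, $G+n\lambda I$ is invertible. The vector $U=-\hat\xi/\lambda+A^*\beta$ satisfies
$$(\hat C+\lambda I)U+\hat\xi=\tfrac1nA^*\big[(G+n\lambda I)\beta-h/\lambda\big]=0.$$
Consequently $\hat J_\lambda(U+S)-\hat J_\lambda(U)=\frac12\langle S,(\hat C+\lambda I)S\rangle>0$ for all $S\ne0$. ∎

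### B.3 Consistency and convergence

*Proof of Theorem 2.* Let $T_\lambda=(C+\lambda I)^{-1}CT_0$. Then $\|T_\lambda\|\le\|T_0\|$ and $C(T_\lambda-T_0)=-\lambda T_\lambda$. The vectors
$$W_a=C_{X_a,Y_a}T_\lambda+\xi_{X_a,Y_a}$$
are independent and identically distributed. Their mean is $-\lambda T_\lambda$ by Theorem 3, and $\mathbb E\|W_a\|^2\le\sigma^2$ by (6). From (1),
$$(\hat C+\lambda I)(T_\lambda-T_{n,\lambda})=\hat CT_\lambda+\hat\xi+\lambda T_\lambda=\frac1n\sum_{a=1}^n(W_a-\mathbb EW_a).$$
Since $\hat C$ is positive, the left side has norm at least $\lambda\|T_\lambda-T_{n,\lambda}\|$. The right side has mean square norm at most $\sigma^2/n$, because the cross terms vanish by independence. Therefore
$$\mathbb E\|T_{n,\lambda}-T_\lambda\|^2\le\frac{\sigma^2}{n\lambda^2}. \tag{7}$$

Next, $t^r\lambda^{1-r}\le t+\lambda$ for $t\ge0$, so
$$\|T_0-T_\lambda\|=\|\lambda(C+\lambda I)^{-1}C^rv\|\le\|v\|\sup_{t\ge0}\frac{\lambda t^r}{t+\lambda}\le\|v\|\lambda^r. \tag{8}$$

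The triangle inequality gives (2). As $\alpha=\frac1{2(r+1)}$, the choice $\lambda=n^{-\alpha}$ makes both $1/(\lambda\sqrt n)$ and $\lambda^r$ equal to $n^{-1/2+\alpha}$, which gives (3). Finally, (4) follows from (3) and Lemma 1 below. ∎

**Remark (consistency without a rate).** Theorems 5 and 6 of the original paper also assert consistency when $\lambda\to0$ and $\lambda\sqrt n\to\infty$. This follows from the same estimates, since (7) does not use the range condition.

Let $N$ be the orthogonal projection of $T_0$ onto $\ker C$. The contractions $\lambda(C+\lambda I)^{-1}$ fix $\ker C$. By (8) with $r=1$, they tend to zero pointwise on $\mathcal R(C)$, and hence on its closure $(\ker C)^\perp$. So $T_{n,\lambda}\to T_0-N$ in mean square. The limit is $T_0$ when $T_0\in\overline{\mathcal R(C)}$.

For general $T_0$, suppose that $K<\infty$, that $q_0$ has full support and that $\mathcal Y$ is connected. By (6), $\mathbb E\|\nabla_yN(X,Y)\|^2=0$, so the $C^1$ function $N_x$ is constant for $\pi$-almost every $x$. Thus $p_{T_0-N}=p_0$ for these $x$, and Lemma 1 gives $\mathbb E\,KL(p_0\|p_{T_{n,\lambda}})\to0$.

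Connectedness is not listed in the original statement of this last claim, but it cannot simply be omitted. For $\mathcal Y=(0,1)\cup(2,3)$ and $k(y,y')=\mathbf 1_{\{y,y'<1\}}$, the estimator is zero whatever $T_0$ is. Theorem 2 does not require connectedness.

## C Auxiliary result

**Lemma 1 (Bound on the KL divergence).** *Suppose (E) holds and $K=\sup_yk(y,y)<\infty$. Then $\mathcal T=\mathcal H$, and all $S,T\in\mathcal H$ and $x\in\mathcal X$ satisfy*
$$KL\big(p_S(\cdot|x)\,\|\,p_T(\cdot|x)\big)\le\tfrac12\kappa^2K\|T-S\|^2.$$

*Proof.* By (5) with $m=0$, every element of $\mathcal H$ is a bounded function, so $\mathcal T=\mathcal H$. Likewise $f=T_x-S_x$ satisfies $|f|\le M:=\kappa\sqrt K\,\|T-S\|$.

Put $p=p_S(\cdot|x)$ and $\psi(t)=\log\int e^{tf}p\,dy$, which is smooth because $f$ is bounded. Then $\psi(0)=0$, $\psi'(0)=\int fp\,dy$ and $p_T(\cdot|x)=e^{f-\psi(1)}p$. By Taylor's formula, for some $t\in(0,1)$,
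$$KL\big(p\,\|\,p_T(\cdot|x)\big)=\psi(1)-\psi(0)-\psi'(0)=\tfrac12\psi''(t).$$
The number $\psi''(t)$ is the variance of $f$ under the density $e^{tf-\psi(t)}p$, so it is at most $M^2$. ∎

## D Failure case under weaker moments

This section is not part of the proof of Theorem 2. It shows that the exponent in (F) must be read as $\epsilon=2$, the value used in the proof of Theorem 5 of Arbel and Gretton (2018).

**Theorem 4.** *For every $\epsilon\in[1,2)$ there is a model satisfying (A)–(F) in their original form, with $k$ bounded and $T_0=0$, such that for every $\alpha\in[\frac14,\frac12)$ and $\lambda=n^{-\alpha}$,*
$$n^{\frac12-\alpha}\,\|T_{n,\lambda}-T_0\|\to\infty\quad\text{in probability}.$$

Since $0\in\mathcal R(C^\gamma)$, the parameter rate fails in this model for every $\gamma>0$.

*Proof.* Choose $s\in(\epsilon-1,1)$ and $\theta\in(\frac12,\frac1{1+s})$. Let
$$\mathcal Y=(0,1),\qquad k(y,y')=yy',\qquad q_0(y)\propto\big(y(1-y)\big)^s,\qquad T_0=0.$$
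Let $\mathcal X$ be the union of the intervals $I_j=(j,j+1)$ for $j\ge1$. Let $\pi$ be uniform on each $I_j$, with mass $\pi_j\propto1/(j\log^2(j+1))$. Take $\Gamma_x^*\Gamma_{x'}$ to be the identity when $x$ and $x'$ lie in the same interval, and zero otherwise. Then $\mathcal H$ consists of the functions $T(x,y)=t_jy$ for $x\in I_j$, with $\|T\|^2=\sum_jt_j^2$.

Here $X$ and $Y$ are independent, $\kappa=1$, $\|\partial_1k(y,\cdot)\|=1$ and $\partial_1^2k(y,\cdot)=0$. Assumption (D) holds because $q_0$ vanishes at both ends of $\mathcal Y$. Assumption (F) holds because
$$\eta(y):=(\log q_0)'(y)=\frac sy-\frac s{1-y}$$
belongs to $L^\epsilon(q_0)$ when $s-\epsilon>-1$. The other assumptions are immediate.

The loss separates over the coordinates $t_j$. If $X_a$ is the only sample in $I_j$, then the $j$-th coordinate of $T_{n,\lambda}$ is $-\eta(Y_a)/(1+n\lambda)$.

Call $I_j$ *remote* if $j\ge n^2$. The probability that some remote interval contains two samples is at most
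$$n^2\sum_{j\ge n^2}\pi_j^2\le n^2\pi_{n^2}\to0.$$
For large $n$, a given sample has $X_a$ in a remote interval and $Y_a<n^{-\theta}$ with probability at least $c\,n^{-\theta(1+s)}/\log n$, where $c>0$ is a constant. Since $\theta(1+s)<1$, such a sample exists with probability tending to one.

Now $\eta(y)\ge s/(2y)$ for $y\le\frac13$, and $n\lambda\ge1$. Hence, with probability tending to one,
$$\|T_{n,\lambda}\|\ge\frac{s\,n^\theta}{2(1+n\lambda)}\ge\frac s4\,n^{\theta-\frac12}\,n^{-\frac12+\alpha}.$$
As $\theta>\frac12$, this proves the claim. ∎
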